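# Adaptive Incentive Design with Learning Agents: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Maheshwari, Kulkarni, Wu and Sastry on the local and global convergence of externality-based incentive updates. The proof rests on one statement about finite runs: a long run with small steps that stays in a suitable compact set ends near the optimal fixed point. Applying this to the tail of a run gives global convergence. It also gives local convergence, because a run that starts near the fixed point is a small perturbation of one that has always rested there. The only analytic tool is the Arzelà–Ascoli theorem. Continuity replaces Lipschitz continuity, and the local result no longer assumes bounded iterates. Atomic and non-atomic games are treated together, and the argument also covers noisy and best-response updates.

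## 1 Introduction

Self-interested players ignore the costs that they impose on others. An operator can correct this by charging each player its externality, but the right charge depends on an equilibrium that the players may still be learning. Maheshwari, Kulkarni, Wu and Sastry [1] let the operator move the charges slowly toward the current externalities while the players adapt on a faster timescale.

They show that the fixed point of this process is unique and socially optimal [1, Proposition 3.1]. Their main theorem [1, Proposition 3.3] says that the process converges to this point, locally or globally, when an associated differential equation is locally or globally asymptotically stable. Their proof combines tracking estimates from [3], a converse Lyapunov theorem, the concentration bound of [4], and a perturbation lemma from [2].

The proof given here uses none of these results. It has three ingredients. First, we look backward from the last point of a run. As runs get longer and steps get smaller, we obtain a solution of a differential equation with an infinite, bounded past, and asymptotic stability forces it to end at the equilibrium. Second, we apply this observation once on each timescale, which gives an estimate valid for all long runs in a compact set (Lemma 3). Third, we attach an artificial past to a run that starts near the fixed point. That run is then long from its first step, so local convergence needs no separate estimate.

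Section 2 recalls the model, and Section 3 proves both results of [1] mentioned above. Section 4 treats noisy and best-response updates, and Section 5 concludes.

### 1.1 Related Works

**Two-timescale Approximation:** The global statement is essentially Borkar's theorem [2], and we use his device of viewing the slow update as a small error on the fast timescale. The textbook proof [3, Chapters 2 and 6] uses a Gronwall tracking lemma and the chain transitivity of limit sets. Set-valued and hybrid versions appear in [5] and [6]. For local convergence, one must also keep the iterates in the domain of attraction. Borkar and Pattathil [4] do this with Alekseev's formula and exponential bounds on linearized flows. Related lock-in estimates are in [7].

**Compactness Methods:** Applying Arzelà–Ascoli to shifted interpolations, including shifts that produce an infinite past, is the method of Kushner and Clark [8]; see [9] for differential inclusions. Sequential compactness is also a known route to the robustness of asymptotic stability [10]. Lemma 1 below is classical, and Lemma 2 is a finite-run form of these arguments. Both are proved here in full.

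**Adaptive Incentives:** Vasileiou, Zhang and Zhang [11] recently proved convergence of a related incentive rule. They assume a Lipschitz learning rule with a decay bound that is uniform in the incentive, confine the incentives by rejecting updates, and finish with the chain-transitivity theorem.

Compared with these works, our contribution is the reduction of both convergence statements to Lemma 3, through the artificial past. The resulting proof needs no Lyapunov function, Gronwall estimate, linearization or chain recurrence.

### Notations

Norms are Euclidean. A sequence $(\xi_k)$ is *$\delta$-small* if every sum of consecutive terms has norm at most $\delta$.

Solutions of $\dot y=H(y)$ take values in the domain of $H$ and need not be unique. A *backward solution* is one defined on $(-\infty,0]$. The *domain of attraction* of an equilibrium is the set of points from which all solutions converge to it. The equilibrium is *asymptotically stable* if it is Lyapunov stable and this set is a relative neighborhood of it. It is *globally* asymptotically stable if, in addition, this set is the whole domain of $H$.

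We use the Arzelà–Ascoli theorem in the following form. A uniformly bounded sequence of curves with a common Lipschitz constant, defined on intervals that exhaust a half-line, has a locally uniformly convergent subsequence.

## 2 Model

### 2.1 Static Games

Both classes of games in [1] have a closed convex strategy set $X\subseteq\mathbb R^d$, an incentive $p\in\mathbb R^d$, and a social cost $\Phi$.

**Atomic games.** Player $i$ chooses $x_i$ in a closed interval and pays $\ell_i(x)+p_ix_i$. The set $X$ is the product of the intervals. We put $g(x)=(\nabla_{x_i}\ell_i(x))_i$.

**Non-atomic games.** Population $i$ divides a fixed mass among finitely many actions, and action $j$ costs $\ell_i^j(x)+p_i^j$. The set $X$ is a product of simplices. At a Nash equilibrium, each population uses only its cheapest actions. We put $g(x)=(\ell_i^j(x))_{i,j}$.

**Assumption 1.** For each $p$ there is a unique Nash equilibrium $x^*(p)$. The maps $x^*$ and $g$ are continuous, and $\Phi$ is strictly convex and continuously differentiable.

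In both classes, the players' first-order conditions give
$$\langle g(x^*(p))+p,\;x-x^*(p)\rangle\ge0\qquad\text{for all }x\in X. \tag{1}$$
We make no further distinction between the two classes.

### 2.2 Coupled Strategy and Incentive Update

The externality is $e=\nabla\Phi-g$. The learning rule is a continuous map $f:X\times\mathbb R^d\to X$ such that $f(x,p)=x$ exactly when $x=x^*(p)$. Given $x_0\in X$, $p_0\in\mathbb R^d$ and step sizes $\gamma_k,\beta_k\in(0,1)$, the *run* $z_k=(x_k,p_k)$ is defined by
$$x_{k+1}=x_k+\gamma_k\big(f(x_k,p_k)-x_k\big),\qquad p_{k+1}=p_k+\beta_k\big(e(x_k)-p_k\big). \tag{2}$$
By convexity, $x_k\in X$ for all $k$.

The regularity of $f$ and $e$ is implicit in [1], whose proof invokes results for Lipschitz maps. We ask only for continuity. Appendix A shows that the theorem is false if no regularity is imposed on $f$.

## 3 General Results

### 3.1 Fixed point analysis

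A pair $z^\dagger=(x^\dagger,p^\dagger)$ is a fixed point of (2) exactly when $x^\dagger=x^*(p^\dagger)$ and $p^\dagger=e(x^\dagger)$.

**Proposition 1.** *Under Assumption 1, there is at most one fixed point, and its strategy $x^\dagger$ minimizes $\Phi$ over $X$. A fixed point exists if $X$ is compact, and hence in every non-atomic game.*

The proof condenses the one in [1].

*Proof.* At a fixed point, $g(x^\dagger)+p^\dagger=\nabla\Phi(x^\dagger)$. So (1) says that $x^\dagger$ minimizes the convex function $\Phi$ over $X$. Strict convexity determines $x^\dagger$, and hence $p^\dagger=e(x^\dagger)$. If $X$ is compact, Brouwer's theorem gives $x\in X$ with $x=x^*(e(x))$, and $(x,e(x))$ is a fixed point. ∎

### 3.2 Convergence to optimal incentive mechanism

**Assumption 2.** The step sizes satisfy $\gamma_k\to0$, $\beta_k/\gamma_k\to0$ and $\sum_k\beta_k=\infty$.

This is weaker than the condition in [1], which also asks for square summability.

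**Assumption 3.** For each $p$, the point $x^*(p)$ is globally asymptotically stable for $\dot x=f(x,p)-x$ on $X$.

**Definition 1.** The updates (2) converge to $z^\dagger$

* *globally* if $z_k\to z^\dagger$ for all initial conditions and all step sizes satisfying Assumption 2;
* *locally* if there is $r>0$ such that $z_k\to z^\dagger$ whenever Assumption 2 holds and
$$\|p_0-p^\dagger\|<r,\qquad \|x_0-x^*(p_0)\|<r,\qquad \gamma_k,\ \beta_k,\ \beta_k/\gamma_k\le r\ \text{ for all }k. \tag{3}$$

The requirements of [1] concern the incentive dynamics
$$\dot p=e(x^*(p))-p. \tag{4}$$

* **(R1)** $p^\dagger$ is an asymptotically stable equilibrium of (4).
* **(R1′)** $p^\dagger$ is a globally asymptotically stable equilibrium of (4).
* **(R2)** Each run is bounded.

We write $A$ for the domain of attraction of $p^\dagger$ under (4).

**Proposition 2 (main theorem).** *Let Assumptions 1–3 hold, in an atomic or a non-atomic game.*

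1. *Under (R1), the updates converge locally to $z^\dagger$.*
2. *Under (R1′) and (R2), they converge globally to $z^\dagger$.*

This contains [1, Proposition 3.3], where (R2) is assumed in both parts. We begin with two facts about a single equation $\dot y=H(y)$ with $H$ continuous. In both, $K$ is a compact subset of the domain of $H$.

**Lemma 1.** *If $K$ lies in the domain of attraction of an asymptotically stable equilibrium $y^\circ$, then every backward solution $y$ in $K$ has $y(0)=y^\circ$.*

*Proof.* Suppose $y(0)\ne y^\circ$. By stability, there is an open ball $B$ around $y^\circ$ from which no solution reaches $y(0)$. Thus $y$ never visits $B$. The shifts $t\mapsto y(t-n)$, $0\le t\le n$, are solutions in the compact set $K\setminus B$ with speed at most $\max_K\|H\|$. By Arzelà–Ascoli, a subsequence converges locally uniformly on $[0,\infty)$. Passing to the limit in the integral equation shows that the limit is a solution. It starts in $K$ and never enters $B$, which contradicts attraction. ∎

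A *$\delta$-path* for $(H,K)$ is a finite sequence $w_m,\dots,w_N$ such that, for $m\le k<N$,
$$w_{k+1}=w_k+a_kv_k+\xi_k,\qquad w_k\in K,\qquad 0<a_k\le\delta,\qquad \|v_k-H(w_k)\|\le\delta,$$
where $(\xi_k)$ is $\delta$-small. Its *duration* is $\sum_{m\le k<N}a_k$. The last point $w_N$ is not required to lie in $K$.

**Lemma 2.** *Let $D$ be a continuous real function on the ambient space such that $D(y(0))=0$ for every backward solution $y$ in $K$. For each $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-path of duration at least $1/\delta$ has $D(w_N)\le\varepsilon$.*

*Proof.* Otherwise, for each $n$ there is a $(1/n)$-path of duration at least $n$ with $D(w_N)>\varepsilon$. Let $y_n$ be the polygonal curve that moves with velocity $v_k$ on successive intervals of length $a_k$ and ends at $y_n(0)=w_N$. Its speed is at most $L=1+\max_K\|H\|$. It begins the interval with index $k$ at the point $w_k+\sum_{k\le j<N}\xi_j$. So, inside that interval,
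$$\|y_n(t)-w_k\|\le(1+L)/n,\qquad \|\dot y_n(t)-H(w_k)\|\le1/n. \tag{5}$$
By Arzelà–Ascoli, a subsequence converges locally uniformly to a curve $y:(-\infty,0]\to K$. By (5) and the uniform continuity of $H$ on $K$, the derivatives, where defined, converge locally uniformly to $H(y)$. Integrating shows that $y$ is a backward solution. But $D(y(0))\ge\varepsilon$, a contradiction. ∎

We apply these facts to (2) with an added perturbation:
$$z_{k+1}=z_k+\Big(\gamma_k\big(f(z_k)-x_k\big),\ \beta_k\big(e(x_k)-p_k\big)\Big)+\xi_k. \tag{6}$$

**Lemma 3 (long runs end near the fixed point).** *Let Assumptions 1 and 3 and (R1) hold. Let $K\subseteq X\times A$ be compact and let $\varepsilon>0$. There is $\delta\in(0,1)$ such that $\|z_N-z^\dagger\|\le\varepsilon$ whenever $z_m,\dots,z_N$ satisfies (6) with a $\delta$-small perturbation and*
$$z_k\in K,\quad 0<\gamma_k\le\delta,\quad 0<\beta_k\le\delta\gamma_k\quad(m\le k<N),\qquad \sum_{m\le k<N}\beta_k\ge\frac1\delta. \tag{7}$$

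*Proof.* Let $P\subseteq A$ be the projection of $K$ onto the incentive coordinate. Define
$$\begin{aligned}
H_1(x,p)&=(f(x,p)-x,\ 0), & D_1(x,p)&=\|x-x^*(p)\|,\\
H_2(p)&=e(x^*(p))-p, & D_2(p)&=\|(x^*(p),p)-z^\dagger\|.
\end{aligned}$$
Along a backward solution of $H_1$ in $K$, the incentive $p$ is constant and $x$ stays in a compact subset of $X$. Lemma 1 and Assumption 3, for that one value of $p$, give $x(0)=x^*(p)$. So Lemma 2 applies to $(H_1,K,D_1)$. By Lemma 1 and (R1), it also applies to $(H_2,P,D_2)$.

Let $\delta_2$ be given by Lemma 2 for $(H_2,P,D_2)$ with tolerance $\varepsilon/2$. Since $e$ is uniformly continuous on compact sets, there is $\eta\in(0,\varepsilon/2]$ such that
$$(x,p)\in K,\quad D_1(x,p)\le\eta\quad\Longrightarrow\quad\|e(x)-e(x^*(p))\|\le\delta_2. \tag{8}$$
Let $\delta_1$ be given by Lemma 2 for $(H_1,K,D_1)$ with tolerance $\eta$. Put $C=\max_K\|e(x)-p\|$ and define $\delta$ by
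$$\frac1\delta=\frac{1+C}{\delta_1}+\frac1{\delta_2}+1.$$

Consider a sequence satisfying the hypotheses. Since $\beta_k\le\gamma_k\le1$, there is a first index $m'$ with $\sum_{m\le k<m'}\gamma_k\ge1/\delta_1$, and
$$\sum_{m'\le k<N}\beta_k\ \ge\ \frac1\delta-\Big(\frac1{\delta_1}+1\Big)\ \ge\ \frac1{\delta_2}. \tag{9}$$

*Fast timescale.* Take $a_k=\gamma_k$. The velocity in (6) then differs from $H_1(z_k)$ by $(\beta_k/\gamma_k)\|e(x_k)-p_k\|\le C\delta\le\delta_1$. So for $m'\le k\le N$, the sequence $z_m,\dots,z_k$ is a $\delta_1$-path for $(H_1,K)$ of duration at least $1/\delta_1$. Hence $D_1(z_k)\le\eta$ for these $k$.

*Slow timescale.* Take $a_k=\beta_k$ and $v_k=e(x_k)-p_k$. By (8) and (9), the sequence $p_{m'},\dots,p_N$ is a $\delta_2$-path for $(H_2,P)$ of duration at least $1/\delta_2$. Hence $D_2(p_N)\le\varepsilon/2$.

Therefore $\|z_N-z^\dagger\|\le D_1(z_N)+D_2(p_N)\le\varepsilon$. ∎

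**Proof of Proposition 2.**

*Step 1: under (R1), a run that stays in a compact set $K\subseteq X\times A$ converges to $z^\dagger$.* Given $\varepsilon>0$, take $\delta$ from Lemma 3. By Assumption 2, condition (7) holds for some $m$ and all large $N$. Lemma 3 with $\xi_k=0$ gives $\|z_N-z^\dagger\|\le\varepsilon$ for all large $N$.

Under (R1′) and (R2), we have $A=\mathbb R^d$ and can take $K$ to be the closure of the run. This proves part 2.

*Step 2: under (R1), a run satisfying (3) with $r$ small stays in such a set.* Choose $\varepsilon>0$ so that the compact set
$$K=\{z\in X\times\mathbb R^d:\|z-z^\dagger\|\le\varepsilon\}$$
lies in $X\times A$. Take $\delta$ from Lemma 3 for this $K$ and this $\varepsilon$. By continuity of $x^*$, there is $r\in(0,\delta]$ such that (3) implies $\|z_0-z^\dagger\|\le\delta/2$.

Give the run a past by setting
$$z_k=z^\dagger,\qquad\gamma_k=\delta,\qquad\beta_k=\delta^2\qquad(k<0).$$
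Since $z^\dagger$ is a fixed point, (6) holds for every integer $k$, with $\xi_{-1}=z_0-z^\dagger$ and all other $\xi_k$ equal to zero. This perturbation is $\delta$-small.

Let $N\ge0$, and suppose that $z_k\in K$ for all $k<N$, as is true for $N=0$. Then (7) holds for sufficiently negative $m$, so Lemma 3 gives $z_N\in K$. By induction the run stays in $K$, and Step 1 proves part 1. ∎

## 4 Applications

### 4.1 Noisy Updates

A footnote in [1] extends the theorem to martingale difference noise by reference to [4]. A single large noise value can move $p_k$ out of $A$, so we read the local assertion, as in [4], as a statement that holds with high probability.

Consider (6) with $\xi_k=(\gamma_kM_{k+1},\beta_kM'_{k+1})$. Here $(M_k,M'_k)$ is a martingale difference sequence for a filtration $(\mathcal F_k)$, with the usual bound
$$\mathbb E\big[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\mathcal F_k\big]\le\sigma^2(1+\|z_k\|^2).$$
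We suppose that the strategies remain in $X$, so that the updates are defined.

**Proposition 3.** *Let Assumptions 1–3 hold, and let $s=\sum_k(\gamma_k^2+\beta_k^2)<\infty$.*

1. *Under (R1), there are $r,c>0$ such that (3) implies $\mathbb P(z_k\to z^\dagger)\ge1-c\sigma^2s$.*
2. *Under (R1′), $z_k\to z^\dagger$ almost surely on the event that the run is bounded.*

*Proof.* For each positive integer $R$, the martingale
$$S_N^R=\sum_{0\le k<N}\xi_k\,\mathbf 1\{\|z_k\|\le R\}$$
has second moments at most $(1+R^2)\sigma^2s$, so it converges almost surely. Thus $\sum_k\xi_k$ converges on almost every bounded run, and for each $\delta$ some tail of $(\xi_k)$ is $\delta$-small. Step 1 therefore remains valid almost surely, which proves part 2.

For part 1, take $K,\delta,r$ from Step 2 and an integer $R\ge\max_K\|z\|$. By Doob's maximal inequality, $\sup_N\|S_N^R\|\le\delta/4$ outside an event of probability at most $16(1+R^2)\sigma^2s/\delta^2$. Suppose that this bound holds and that $z_k\in K$ for all $k<N$. Then the indicators in $S_N^R$ all equal one. Since $\|\xi_{-1}\|\le\delta/2$, the sequence $(\xi_k)_{k<N}$ is $\delta$-small. The induction of Step 2 thus keeps the run in $K$, and Step 1 applies. ∎

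### 4.2 Best-response Updates in Non-atomic Games

Among the learning rules listed in [1] is the non-atomic best response
$$F(x,p)=\operatorname*{arg\,min}_{u\in X}\ \langle u,g(x)+p\rangle.$$
It is set-valued and generally has no continuous selection. It is, however, upper semicontinuous with nonempty compact convex values, and $x^*(p)\in F(x^*(p),p)$.

**Proposition 4.** *Let $F$ be any map from $X\times\mathbb R^d$ to subsets of $X$ with these properties. Proposition 2 remains true when $f(z_k)$ is replaced by an arbitrary element of $F(z_k)$ and Assumption 3 refers to the absolutely continuous solutions of $\dot x\in F(x,p)-x$.*

*Proof.* Read $\|v-H(w)\|$ as the distance from $v$ to the set $H(w)$. Upper semicontinuity and compact values make $H$ bounded on compact sets. Continuity of $f$ was otherwise used only in Lemmas 1 and 2, to show that the limit $y$ of the approximating curves $y_n$ is a solution.

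To check this step, fix an interior time $t$ at which the Lipschitz curve $y$ is differentiable, and fix $\rho>0$. Let $U$ be the closed $\rho$-neighborhood of $H(y(t))$, which is convex. For small $h>0$ and all large $n$, upper semicontinuity, together with (5) in the case of Lemma 2, gives $\dot y_n\in U$ almost everywhere on $[t,t+h]$. Hence $(y_n(t+h)-y_n(t))/h\in U$. Letting $n\to\infty$, then $h\to0$, then $\rho\to0$ gives $\dot y(t)\in H(y(t))$. ∎

## 5 Concluding Remarks

Local and global convergence of the externality-based mechanism both follow from one compactness statement about finite runs. The argument gives neither a rate of convergence nor an explicit value of $r$. Under stronger hypotheses, [4] provides quantitative bounds. The stability of (4) must still be checked in each class of games, as [1] does for aggregative and routing games.

## Appendix A. Counter-example

We show that some regularity of $f$ is necessary. Take one player, with $X=\mathbb R$ and $\ell(x)=\Phi(x)=x^2/2$. Then $x^*(p)=-p$, $e=0$ and $z^\dagger=(0,0)$, and (R1′) holds. Let
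$$f(x,p)=x-a(p)(x+p),\qquad a(p)=|p|\ \text{ for }p\ne0,\qquad a(0)=1.$$
Assumption 3 holds because $a(p)>0$ for every $p$.

Take $\beta_k=(k+b)^{-1}$ and $\gamma_k=(k+b)^{-2/3}$ with $b\ge2$. These steps are square summable and satisfy Assumption 2. Start at $p_0\in(0,1)$ and $x_0=-p_0$. Then $p_k=p_0(b-1)/(k+b-1)$, so $\sum_k\gamma_kp_k<\infty$ and $\sum_k\beta_kp_k=p_0$. The error $u_k=x_k+p_k$ satisfies $u_0=0$ and
$$u_{k+1}=(1-\gamma_kp_k)u_k-\beta_kp_k.$$
Hence, for $k\ge1$,
$$-p_0\le u_k\le-\beta_0p_0\prod_{j\ge1}(1-\gamma_jp_j)<0.$$
The run is bounded but does not converge to $z^\dagger$. For any $r>0$, it satisfies (3) once $p_0$ is small and $b$ is large.
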